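# How Entangled Can a Sampled Representation Be? Sharp Bounds on the Total Correlation of the Aggregated Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampled representation of a variational autoencoder can have bounded total correlation while the total correlation of its mean representation is arbitrarily large. Cheng et al. (2020) explained this by an upper bound for Gaussian means that is exponential in the latent dimension $D$. We determine the worst case up to an additive constant, both for Gaussian means and for arbitrary means of bounded variance. It is linear in $D$, and its form changes at an explicit threshold, given by the logarithmic mean of the smallest and largest encoder variances. For arbitrary means, the second term is $-\frac12\log\log D$ at and above the threshold. Below the threshold it converges to minus the entropy of a unique, finitely supported optimal encoder. For Gaussian means the second term is always $-\frac12\log D$, and above the threshold we obtain an exact formula for all large $D$.

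---

A common way to encourage disentanglement in a variational autoencoder (VAE) is to penalize the total correlation (TC) of the *sampled* representation $z$ (Kim and Mnih, 2018; Chen et al., 2018). Downstream tasks usually use the *mean* representation $\mu$, and Locatello et al. (2019) observed that $\mathrm{TC}(\mu)$ can rise while $\mathrm{TC}(z)$ falls.

Cheng et al. (2020, Theorem 1) traced this to the encoder noise. They take $\mu\sim\mathcal N(0,\Sigma)$ in $\mathbb R^D$, with noise standard deviations that depend on $\mu$ and lie in $[c_1,c_2]$. Their bound is

$$
\mathrm{TC}(z)\le K_D\Big(\frac{c_3}{c_1}\Big)^{D}\log\frac{c_2}{c_1}+K_D\Big(\frac{c_3}{c_1}\Big)^{D+2},\qquad c_3=\max(c_2,\sqrt D),\tag{1}
$$

where $K_D$ depends only on $D$. Its proof assumes $\|\Sigma\|\le1$, and we will see that some such normalization is necessary.

Three questions remain. How large can $\mathrm{TC}(z)$ really be? Do input-dependent variances make it larger? Does the Gaussian assumption matter? Our contributions answer these questions.

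- We replace (1) by an explicit bound that is linear in $D$ and assumes only that the coordinates of $\mu$ have bounded variance. We also identify the best possible coefficient of $D$. (Section 2)
- We find the exact condition under which input-dependent variances increase this coefficient. When they do, the optimal one-dimensional encoder is unique and takes finitely many values. (Section 3)
- We compute the worst-case TC up to $O(1)$ for all parameter values, with and without the Gaussian assumption. (Section 4)

## 1. Related Works

The closest work is Cheng et al. (2020). Bonheme and Grzes (2023) later attributed the observed disparity to passive latent variables, which is a complementary explanation.

For an encoder with conditionally independent coordinates, TC is a difference of mutual informations (Gao et al., 2019; Poole et al., 2019). Together with the maximum-entropy property of the Gaussian, this known identity already gives $\mathrm{TC}(z)\le\frac D2\log\frac{P+c_2^2}{c_1^2}$ when $\operatorname{Var}\mu_j\le P$. Linear growth is therefore easy. Our subject is the sharp coefficient and the term after it. For finite alphabets without noise, maximizers of TC were studied by Ay and Knauf (2006).

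Several of our tools come from information theory. Smith (1971) proved discreteness of an optimal channel input from optimality conditions and analyticity. Chan et al. (2005) extended this approach to channels with input-dependent Gaussian noise and bounded inputs. Our input is an unbounded pair (mean, variance), and analyticity alone does not exclude curves in its support. We exclude them using the heat equation.

For i.i.d. observations with a common parameter, the information about the parameter is classical. It grows like $\frac12\log D$ for a smooth scalar parameter and tends to the entropy for a discrete one (Clarke and Barron, 1994; Haussler and Opper, 1997). We adapt the chain-rule and Hellinger arguments of this literature to coordinates with different, arbitrarily dependent parameters.

Iterated logarithms are known to govern the input entropy needed to approach Gaussian channel capacity (Wu and Verdú, 2010; Calmon et al., 2018; Girish et al., 2025). From Calmon et al. we borrow the use of characteristic functions to show that a nearly optimal input cannot concentrate. Our matching construction uses lattice Gaussians and Poisson summation, as in Ling and Belfiore (2014).

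## 2. The Worst-Case Total Correlation of the Sampled Distribution

Logarithms are natural, $h$ is differential entropy and $H$ is Shannon entropy. We write $a=c_1^2$ and $b=c_2^2$, with $0<a\le b$, and fix $P>0$.

**Definition 1.** The total correlation of a random vector $z$ with density $p$ is $\mathrm{TC}(z)=\mathrm{KL}\big(p(z)\,\|\prod_jp(z_j)\big)$.

**Definition 2.** An *encoder* is a random vector $\theta=(\theta_1,\dots,\theta_D)$ with
$$\theta_j=(\mu_j,v_j)\in\Theta:=\mathbb R\times[a,b],\qquad \operatorname{Var}\mu_j\le P .$$
Its sampled representation is $z_j=\mu_j+\sqrt{v_j}\,N_j$, where the $N_j$ are standard normal and independent of each other and of $\theta$. Let $T_D$ be the supremum of $\mathrm{TC}(z)$ over all encoders. Let $T_D^{\rm G}$ be the supremum over encoders for which $\mu$ is a Gaussian vector.

Neither supremum changes if $\mu$ must have a density and the variances must be functions of $\mu$ (Lemma 2). Thus $T_D^{\rm G}$ is exactly the worst case in the model of Cheng et al. with $\Sigma_{jj}\le P$.

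The answer involves a one-dimensional problem. For a law $\nu$ of $(m,v)\in\Theta$, let $I(\nu)$ be the mutual information between $(m,v)$ and $Y=m+\sqrt vN$. Define

$$
\mathcal C=\max\{I(\nu):\mathbb E_\nu m^2\le P\},\qquad 
\mathcal G=\max\{I(\nu):m\sim\mathcal N(0,P)\}.
$$

Both maxima are attained (Lemma 1).

**Theorem 1.** *Let*
$$
B=\frac12\log\Big[\Big(1+\frac P{c_1^2}\Big)\Big(1+2\log^2\frac{c_2}{c_1}\Big)\Big].
$$
*Then $B/45\le\mathcal G\le\mathcal C\le B$, and every encoder satisfies*
$$\mathrm{TC}(z)\le(D-1)\,\mathcal C\le(D-1)B.$$

The proof is in Appendix B. Section 4 shows that $\mathcal C$ and $\mathcal G$ are the exact growth rates of $T_D$ and $T_D^{\rm G}$. Hence the dependence of $B$ on all three parameters is optimal up to an absolute factor.

The bound has to depend on $P$. Let $\mu_1=\dots=\mu_D\sim\mathcal N(0,P)$ and $v_j=a$. Then $z$ is Gaussian and

$$
\mathrm{TC}(z)=\frac D2\log\Big(1+\frac Pa\Big)-\frac12\log\Big(1+\frac{DP}a\Big).\tag{2}
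$$

For $D\ge2$ this is unbounded in $P$. So (1) is false without a restriction on $\Sigma$, although its printed statement has none. Its proof arranges $\|\Sigma\|\le 1$ by rescaling, but rescaling also changes $c_1$ and $c_2$. The normalized case is covered by our upper bounds with $P=1$.

## 3. When Do Input-Dependent Variances Matter?

Let
$$L=\frac{b-a}{\log b-\log a}$$
be the logarithmic mean of the extreme variances, with $L=a$ if $a=b$.

**Proposition 1.**

1. *If $a+P\ge L$, then $\mathcal C=\mathcal G=\frac12\log(1+P/a)$.*
2. *If $a+P<L$, then $\mathcal C>\mathcal G>\frac12\log(1+P/a)$. Moreover, $\mathcal C$ is attained by a unique law $\nu^*$, and $\nu^*$ has finite support.*

The proof is in Appendix C. Intuitively, an occasional large variance spreads out the marginal of $z_j$ without using any of the budget $P$, but it also adds noise. The first effect wins exactly when $a+P<L$.

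For example, take $D=10$, $P=1$, $c_1=0.1$ and $c_2=1$. Then $a+P>L$, so $\mathrm{TC}(z)\le\frac92\log101<21$. The second term of (1) is $10^{18}K_{10}$.

## 4. Sharp Bounds for Gaussian and Arbitrary Means

In this section $P,a,b$ are fixed, and error terms refer to $D\to\infty$. We begin with the setting of Cheng et al.

**Theorem 2 (Gaussian means).** *For all $P,a,b$,*
$$T_D^{\rm G}=D\,\mathcal G-\tfrac12\log D+O(1).$$
*Furthermore, $T_D^{\rm G}$ equals the right side of (2) whenever*
$$\frac1{a+P}+\frac{P}{a(a+DP)}\le\frac1L.\tag{3}$$

Condition (3) holds for every $D$ if $a=b$, and for all large $D$ if $a+P>L$.

**Theorem 3 (arbitrary means).**
$$
T_D=\begin{cases}
\dfrac D2\log\Big(1+\dfrac Pa\Big)-\dfrac12\log\log D+O(1),& a+P\ge L,\\[3mm]
D\,\mathcal C-H(\nu^*)+o(1),& a+P<L.
\end{cases}
$$

The proofs are in Appendices D and E. Both start from the identity

$$
\mathrm{TC}(z)=\sum_{j=1}^DI(\nu_j)-I(\theta;z),\tag{4}
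$$

where $\nu_j$ is the law of $\theta_j$. To make TC large, every coordinate should be informative, and all of them should carry the same information. The second terms in Theorems 2 and 3 measure how small this shared information can be.

The two theorems also quantify the effect of the Gaussian assumption. At and above the threshold it lowers the worst case by $\frac12\log(D/\log D)+O(1)$. Below the threshold it lowers the worst case by an amount proportional to $D$.

## 5. Conclusion

We determined the largest total correlation of a sampled representation up to an additive constant, for Gaussian and for arbitrary means with bounded coordinate variances. The upper bounds hold however large $\mathrm{TC}(\mu)$ is, so they measure how much dependence can survive the encoder noise.

Below the threshold, we characterize $\mathcal C$ and $\mathcal G$ variationally and have no closed form for them. We also do not determine the best coefficient under the stronger constraint $\|\Sigma\|\le1$. The growth is still linear there, as independent pairs of equal coordinates of variance $1/2$ show.

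# Appendix

The positive constants $K$ and $c$ may change from line to line. They depend only on $P,a,b$, and in Appendix C also on the chosen maximizer. In upper bounds on TC we center each $\mu_j$, which does not affect TC.

## A. Preliminary Lemmas

Let $\varphi_{m,v}$ be the density of $\mathcal N(m,v)$, and put $\gamma_s=\varphi_{0,s}$. Let $\mathcal P$ be the set of laws on $\Theta$ with $\mathbb Em^2\le P$. For a law $\nu$ with finite second moment, set
$$q_\nu=\mathbb E_\nu\varphi_{m,v},\qquad f_\nu(m,v)=\mathrm{KL}(\varphi_{m,v}\|q_\nu).$$
We use the standard formulas

$$
I(\nu)=h(q_\nu)-\tfrac12\mathbb E\log(2\pi ev)\le\tfrac12\log(\mathbb Em^2+\mathbb Ev)-\tfrac12\mathbb E\log v\tag{5}
$$

and, for any density $r$,

$$
I(\nu)+\mathrm{KL}(q_\nu\|r)=\mathbb E_\nu\mathrm{KL}(\varphi_{m,v}\|r).\tag{6}
$$

Identity (4) follows from $\mathrm{TC}(z)=\sum_jh(z_j)-h(z)$ and $h(z|\theta)=\sum_jh(z_j|\theta_j)$. All these entropies are finite. We write $\mathcal C(p)$ and $\mathcal G(p)$ when $P$ is replaced by $p\ge0$.

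**Lemma 1.**

(i) *For $\nu,\nu'\in\mathcal P$, we have $|\log q_\nu(y)|\le K(1+y^2)$ and*
$$|h(q_\nu)-h(q_{\nu'})|\le K\int(1+y^2)\,|q_\nu-q_{\nu'}|\,dy .$$

(ii) *$\mathcal P$ is weakly compact and $I$ is continuous on it. In particular, $\mathcal C$ and $\mathcal G$ are attained.*

(iii) *If $\nu\in\mathcal P$ and $\nu'$ has finite second moment, then as $\eta\downarrow0$,*
$$I\big((1-\eta)\nu+\eta\nu'\big)=I(\nu)+\eta\,(\mathbb E_{\nu'}f_\nu-\mathbb E_\nu f_\nu)+o(\eta).$$

(iv) *$\mathcal G(p)$ is strictly increasing in $p\ge0$.*

*Proof.* (i) We have $q_\nu\le(2\pi a)^{-1/2}$. Also $\nu(m^2\le2P)\ge\frac12$, which gives $q_\nu(y)\ge ce^{-Ky^2}$. The entropy estimate follows from the mean value theorem for $x\log x$.

(ii) The set $\mathcal P$ is tight and closed. Weak convergence of $\nu$ gives bounded pointwise convergence of $q_\nu$ and convergence of $\mathbb E\log v$. The tails of the entropy integral are uniformly small, because $q|\log q|\le Kq^{3/4}$ and, by Hölder's inequality,
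$$\int_{|y|>R}q^{3/4}\le(P+b)^{3/4}\Big(\int_{|y|>R}y^{-6}\Big)^{1/4}.$$

(iii) Apply (6) with $r=q_\nu$. The remainder is $-\int q_\nu\Psi(\eta u)$, where $u=q_{\nu'}/q_\nu-1$ and $\Psi(x)=(1+x)\log(1+x)-x$. By convexity, $0\le\Psi(\eta u)/\eta\le\Psi(u)$, and $\Psi(\eta u)/\eta\to0$ pointwise. By (6) and (i),
$$\int q_\nu\Psi(u)=\mathrm{KL}(q_{\nu'}\|q_\nu)\le\mathbb E_{\nu'}f_\nu<\infty.$$
Dominated convergence applies.

(iv) Take a maximizer for $\mathcal G(p)$ and add an independent centered Gaussian to $m$. By the entropy power inequality, this strictly increases $h(q_\nu)$. ∎

**Lemma 2.** *$T_D$ and $T_D^{\rm G}$ are unchanged if $\mu$ must have a density and $(v_j)$ must be a function of $\mu$.*

*Proof.* KL divergence is jointly lower semicontinuous under weak convergence. Hence $\mathrm{TC}(z)$ is lower semicontinuous in the law of $\theta$, and it suffices to approximate any encoder weakly.

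First replace $\mu$ by $\sqrt{1-\eta}\,\mu+\sqrt{\eta P}\,\xi$, with $\xi$ an independent standard Gaussian vector. This gives a density and preserves both the variance constraint and Gaussianity. Next round $(v_j)$ to a fine finite grid, and partition $\mathbb R^D$ into small cubes. The law of $\mu$ has no atoms, so each cube can be split into pieces whose masses match the joint probabilities of that cube and the grid values. Assign to each piece its grid value. These encoders converge weakly to the original one as $\eta$ and the mesh sizes tend to zero. ∎

The next lemma gives the lower bounds on $I(\theta;z)$ behind all our asymptotic results. Put
$$J_j=I(\theta;z_1,\dots,z_j),\qquad J_0=0,\qquad\Delta_j=J_j-J_{j-1}\ge0.$$

**Lemma 3.** *For each $j$ there is a random variable $\theta_j'$ with law $\nu_j$ such that*
$$I(\theta_j;\theta_j')\le J_{j-1},\qquad\mathbb E\min(1,|\theta_j-\theta_j'|^2)\le K\Delta_j.\tag{7}$$
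*If $A,t>0$ satisfy $\sup_x\mathbb P(|\mu_j-x|\le1/t)\le A/t$, then*
$$J_{j-1}\ge\log t-Kt^2\Delta_j-\log(1+2A).\tag{8}$$

*Proof.* Let $\theta_j'=(\mu_j',v_j')$ be a conditionally independent copy of $\theta_j$ given $z_{<j}$. Data processing gives the first inequality in (7).

Let $r_j$ be the conditional density of $z_j$ given $z_{<j}$. The chain rule gives
$$\Delta_j=\mathbb E\,\mathrm{KL}(\varphi_{\theta_j}\|r_j)=\mathbb E\,\mathrm{KL}(\varphi_{\theta'_j}\|r_j).$$
Since $\|\sqrt p-\sqrt r\|_2^2\le\mathrm{KL}(p\|r)$, the triangle inequality yields $\mathbb E\|\sqrt{\varphi_{\theta_j}}-\sqrt{\varphi_{\theta_j'}}\|_2^2\le4\Delta_j$. On $\Theta$,
$$
\int\sqrt{\varphi_{m,v}\varphi_{m',v'}}=\Big(1-\frac{(v-v')^2}{(v+v')^2}\Big)^{1/4}e^{-\frac{(m-m')^2}{4(v+v')}}\le e^{-c|(m,v)-(m',v')|^2}.
$$
This proves the second inequality in (7).

For (8), let $F(x,x')=-t^2\min(1,|x-x'|^2)$. The Donsker–Varadhan inequality gives
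$$I(\mu_j;\mu_j')\ge\mathbb EF(\mu_j,\mu_j')-\log\sup_x\mathbb Ee^{F(\mu_j,x)}.$$
The first term is at least $-Kt^2\Delta_j$ by (7). Covering the line by intervals of length $2/t$, we get
$$\mathbb Ee^{F(\mu_j,x)}\le e^{-t^2}+\frac At\Big(1+2\sum_{k\ge1}e^{-(2k-1)^2}\Big)\le\frac{1+2A}t.\qquad∎$$

## B. Proof of Theorem 1

**Theorem 1 (restated).** *$\mathrm{TC}(z)\le(D-1)\mathcal C$, and $B/45\le\mathcal G\le\mathcal C\le B$.*

*Proof.* Since $I(\theta;z)\ge I(\nu_1)$, identity (4) gives the first claim. The inequality $\mathcal G\le\mathcal C$ is immediate.

Let $\rho=\log(c_2/c_1)$ and $n=\max(1,\lfloor\rho\rfloor)$. Take $\nu\in\mathcal P$. Divide the range of $\log v$ into $n$ intervals of length $2\rho/n$, and let $U$ be the index of the interval containing $\log v$. Hoeffding's lemma gives
$$\log\mathbb E[v|U]-\mathbb E[\log v|U]\le\frac{\rho^2}{2n^2}.$$
Apply (5) conditionally on $U$, and then Jensen's inequality:
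$$I(\nu)\le H(U)+I(m,v;Y|U)\le\log n+\frac{\rho^2}{4n^2}+\frac12\log\Big(1+\frac Pa\Big).$$
Put $s=\rho^2/n^2$, so that the first two terms equal $\frac12\log(n^2e^{s/2})$. If $\rho<1$, then $n=1$ and $e^{s/2}\le1+2s$. If $\rho\ge1$, then $s\in[1,4]$, where $e^{s/2}\le2s$ by convexity and a check at the endpoints. In both cases $n^2e^{s/2}\le1+2\rho^2$. Hence $\mathcal C\le B$.

For the lower bound, the choice $v=a$ gives $\mathcal G\ge\frac12\log(1+P/a)$. If $\rho>0$, also consider $m=0$ with $\log\sqrt v$ uniform on $[\log c_1,\log c_2]$. Then $\log|Y|=\log\sqrt v+\log|N|$. Since $\operatorname{Var}\log|N|=\pi^2/8$, we have $e^{2h(\log|N|)}\le e\pi^3/4<22$. Lemma 1(iv) and the entropy power inequality give
$$\mathcal G\ge\mathcal G(0)\ge\frac12\log\Big(1+\frac{\rho^2}{22}\Big)\ge\frac1{44}\cdot\frac12\log(1+2\rho^2).$$
The two lower bounds together give $B\le45\,\mathcal G$. ∎

## C. Proof of Proposition 1

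**Proposition 1 (restated).** *If $a+P\ge L$, then $\mathcal C=\mathcal G=\frac12\log(1+P/a)$. Otherwise $\mathcal C>\mathcal G>\frac12\log(1+P/a)$, and the maximizer for $\mathcal C$ is unique and finitely supported.*

### C.1 The threshold

Let $V=a+P$ and
$$\ell(v)=\frac12\Big(\log\frac va-\frac{v-a}V\Big).$$
Identity (6) with $r=\gamma_V$ becomes

$$
\frac12\log\frac Va-I(\nu)=\mathrm{KL}(q_\nu\|\gamma_V)+\mathbb E\ell(v)+\frac{P-\mathbb Em^2}{2V}.\tag{9}
$$

The function $\ell$ is strictly concave, with $\ell(a)=0$ and $\ell(b)=\frac{b-a}2\big(\frac1L-\frac1V\big)$.

If $V\ge L$, all three terms on the right of (9) are nonnegative on $\mathcal P$. They vanish at $\nu_0=\mathcal N(0,P)\otimes\delta_a$. This proves part 1.

If $V<L$, then $\ell(b)<0$. By Lemma 1(iii), the derivative of $I$ at $\nu_0$ toward $\mathcal N(0,P)\otimes\delta_b$ is $-\ell(b)>0$. Hence $\mathcal G>\frac12\log(V/a)$.

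### C.2 Finite support

Assume $V<L$. Let $\nu$ attain $\mathcal C$, and write $q=q_\nu$.

The function $\mathcal C(p)$ is concave and nondecreasing, so it has a supergradient $\lambda\ge0$ at $P$. Then $\nu$ maximizes $I(\nu')-\lambda\mathbb E_{\nu'}m^2$ over all laws with finite second moment. Lemma 1(iii), applied to point masses, gives
$$f_\nu(m,v)-\lambda m^2\le\kappa:=\mathbb E_\nu[f_\nu-\lambda m^2]\qquad\text{on }\Theta.$$
By continuity, equality holds on the support of $\nu$. For $v>0$ define
$$g(y)=-\log q(y)-\lambda y^2,\qquad w(m,v)=\mathbb E\,g(m+\sqrt vN),\qquad\psi(v)=\kappa+\tfrac12\log(2\pi ev)-\lambda v.$$
The optimality condition now reads

$$
w(m,v)\le\psi(v)\ \text{ on }\Theta,\quad\text{with equality on }\operatorname{supp}\nu.\tag{10}
$$

Since $g$ has at most quadratic growth, $w$ is real analytic on $\mathbb R\times(0,\infty)$ and solves the heat equation $\partial_vw=\frac12\partial_m^2w$. The same holds for $u=\partial_mw$.

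**Step 1: the support is bounded.** Since $I(\nu)>\frac12\log(V/a)$, inequality (5) shows that some support point $(m_0,v_0)$ has $v_0>a$. By (10),
$$\psi(v_0)=w(m_0,v_0)=\mathbb E\,w(m_0+\sqrt{v_0-a}\,N,\,a)\le\psi(a).$$
As $\psi$ is strictly concave, $\psi'(v_0)<0$, that is, $1/v_0<2\lambda$.

Fix $0<v_2<v_1<v_0$ with $1/v_2<2\lambda$. Every neighborhood of $(m_0,v_0)$ has positive mass, so $q(y)\ge ce^{-y^2/(2v_1)}$. It follows that $g(y)\le K-cy^2$ and $w(m,v)\le K-cm^2$. Since $\psi$ is bounded on $[a,b]$, the equality in (10) confines the support to $|m|\le M$ for some $M$.

**Step 2: $u$ has no zeros far out.** We have
$$g'(y)=\mathbb E\Big[\frac{y-m}v\,\Big|\,Y=y\Big]-2\lambda y,$$
so $|g'(y)|\le K(1+|y|)$. For $|y|>M$,
$$\mathbb P(v\le v_2\mid Y=y)\le K\exp\Big(-\frac{(|y|-M)^2}{2v_2}+\frac{y^2}{2v_1}\Big),$$
which tends to zero as $|y|\to\infty$. Therefore
$$\limsup_{|y|\to\infty}\frac{g'(y)}y\le\frac1{v_2}-2\lambda<0.$$
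Now $u(m,v)/m=\mathbb E[g'(m+\sqrt vN)/m]$. For $|m|\ge1$ and $0<v\le b$, the integrand is dominated by $K(1+|N|)$. By Fatou's lemma, $\limsup u(m,v)/m<0$ along every sequence with $|m|\to\infty$ and $0<v\le b$. So for some $R_0$,

$$
u(m,v)\ne0\qquad\text{whenever }|m|\ge R_0\text{ and }0<v\le b.\tag{11}
$$

**Step 3: the support is finite.** Consider the real analytic set
$$Z=\{(m,v)\in\mathbb R\times(0,\infty):\ w(m,v)=\psi(v),\ u(m,v)=0\}.$$
It contains the support, because at a support point $m$ maximizes $w(\cdot,v)$. The function $w$ is bounded on $[-R_0,R_0]\times(0,b]$, whereas $\psi(v)\to-\infty$ as $v\downarrow0$. Together with (11), this shows that $Z\cap\{v\le b\}$ is compact.

Suppose that the support is infinite. Then $Z$ has a non-isolated point with $v\le b$. The non-isolated points form a closed subset of $Z$, so one of them, $(m_*,v_*)$, has the smallest second coordinate, and $v_*\le b$.

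We use the curve selection lemma (Łojasiewicz, 1965). It says that at a non-isolated point of a real analytic set there is a nonconstant real analytic arc, defined for small $|s|$, which passes through the point at $s=0$ and lies in the set for $s\ge0$. Let $(m(s),v(s))$ be such an arc at $(m_*,v_*)$. The equations defining $Z$ are analytic in $s$, so the arc lies in $Z$ for negative $s$ too. All its points are non-isolated, and hence $v(s)\ge v_*$.

If $v(s)$ were constant, $u(\cdot,v_*)$ would vanish on an interval and thus everywhere, contrary to (11). So after an analytic change of parameter,
$$v(s)=v_*+s^k,\qquad m(s)=m_*+\sum_{i\ge1}\alpha_is^i .$$
Let $d$ be the greatest common divisor of $k$ and the indices $i$ with $\alpha_i\neq0$. Taking $s^d$ as the parameter gives another analytic arc. It lies in $Z$ for positive parameters, and therefore for both signs. We may thus assume $d=1$.

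Minimality of $v_*$ forces $k$ to be even. Hence $\alpha_i\ne0$ for some odd $i$, and $m(s)\ne m(-s)$ for small $s>0$. For $v$ slightly above $v_*$, the two halves of the arc are therefore smooth graphs $m_-(v)<m_+(v)$. Both tend to $m_*$ as $v\downarrow v_*$, and $u$ vanishes on both. Put
$$E(v)=\int_{m_-(v)}^{m_+(v)}u(m,v)^2\,dm.$$
The heat equation and integration by parts give
$$E'(v)=-\int_{m_-(v)}^{m_+(v)}(\partial_mu)^2\,dm\le0.$$
Since $E\ge0$ and $E(v)\to0$ as $v\downarrow v_*$, we get $E\equiv0$. Thus $u$ vanishes on an open set, and so everywhere. This contradicts (11).

**Step 4: uniqueness.** By (5) and strict concavity of entropy, all maximizers have the same density $q$. A finite mixture of univariate normal distributions determines its weights, means and variances (Teicher, 1963). So the maximizer is unique. Finally, $\mathcal G$ is attained by a law in $\mathcal P$ with infinite support, and hence $\mathcal G<\mathcal C$. ∎

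## D. Proof of Theorem 2

**Theorem 2 (restated).** *$T_D^{\rm G}=D\mathcal G-\frac12\log D+O(1)$. Under (3), $T_D^{\rm G}$ is given by (2).*

### D.1 Upper bound

Let $n$ be the number of indices with $\Sigma_{jj}\ge P/2$. For each such index, (8) applies for all $t>0$ with $A=2/\sqrt{\pi P}$. Since $J_{j-1}$ is finite, this forces $\Delta_j>0$. The choice $t=\Delta_j^{-1/2}$ then gives $\Delta_j\ge ce^{-2J_{j-1}}$. Consequently,
$$e^{2J_j}\ge e^{2J_{j-1}}(1+2\Delta_j)\ge e^{2J_{j-1}}+c.$$
Since $J_j$ is nondecreasing, $J_D\ge\frac12\log(1+cn)$.

By Lemma 1(iv), every coordinate has $I(\nu_j)\le\mathcal G$, and the other $D-n$ coordinates have $I(\nu_j)\le\mathcal G(P/2)<\mathcal G$. So (4) yields
$$\mathrm{TC}(z)\le D\mathcal G-c(D-n)-\tfrac12\log(1+cn)\le D\mathcal G-\tfrac12\log D+K.$$
For the last inequality, consider $n\ge D/2$ and $n<D/2$ separately.

### D.2 Lower bound

We will give all coordinates the same pair $(m,v)$. The task is to keep $I$ within $O(1/D)$ of $\mathcal G$ while $v$ adds only $O(1)$ to the shared information.

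Let $\delta=1/\lceil\sqrt D\rceil$ and $R=\lceil\delta^{-1/6}\rceil$. Partition $[-R,R)$ into intervals of length $\delta$, and treat its complement as one further cell. Let $k$ be the cell containing $m\sim\mathcal N(0,P)$. Every cell has probability $p_k\le K\delta$. The outer cell contributes at most $Ke^{-cR^2}\le K\delta^2$ to $\mathbb E(1+m^2)$.

**Step 1: making $m$ and $v$ independent within cells.** Let $\nu$ attain $\mathcal G$, and write $f=f_\nu$. Lemma 1(i) and differentiation of the Gaussian kernel give $|\partial_m^rf|\le K(1+m^2)$ on $\Theta$ for $r=0,1,2$.

Put $\Phi(m)=\max_{v\in[a,b]}f(m,v)$, and let $v^*(m)$ be the smallest maximizer. Lemma 1(iii), with $\nu'$ the law of $(m,v^*(m))$, shows that $f(m,v)=\Phi(m)$ holds $\nu$-almost surely.

On $[i,i+1]$, $i\in\mathbb Z$, the function $\Phi$ is $K(1+i^2)$-Lipschitz and $\Phi(x)+K(1+i^2)x^2$ is convex. So $\Phi'$ exists off a countable set and has total variation at most $K(1+i^2)$ on this interval. Also $\partial_mf(m,v)=\Phi'(m)$ almost surely, since $\Phi-f(\cdot,v)$ has a minimum at $m$.

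Draw $(m,v)\sim\nu$. Draw $m'$ from $\mathcal N(0,P)$ conditioned on the cell $k$, independently of $(m,v)$ given $k$. Then $\mathbb E[m'-m\mid k]=0$ and $\mathbb E(m'-m)^2\le K\delta^2$. Summing over the inner cells,
$$
\Big|\mathbb E\big[(m'-m)\Phi'(m);\,|m|<R\big]\Big|\le\delta\sum_kp_k\operatorname{osc}_k\Phi'\le K\delta^2\sum_{i\in\mathbb Z}(1+i^2)\max_{[i,i+1]}\gamma_P\le K\delta^2 ,
$$
where $\operatorname{osc}_k$ is the oscillation on cell $k$. Taylor's formula on the inner cells, and $|f|\le K(1+m^2)$ on the outer cell, give
$$\mathbb Ef(m',v)\ge\mathbb Ef(m,v)-K\delta^2=\mathcal G-K\delta^2.$$
Let $\bar\nu$ be the law of $(m',v)$. By convexity of KL divergence, $\mathrm{KL}(q_{\bar\nu}\|q_\nu)\le\mathbb E(m'-m)^2/(2a)$. Hence (6) gives $I(\bar\nu)\ge\mathcal G-K\delta^2$.

**Step 2: using few variances per cell.** Under $\bar\nu$, the mean given $(k,v)$ is a Gaussian conditioned on the cell $k$. We keep this rule and change the law of $(k,v)$, preserving:

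- the probabilities of the $n_0$ cells;
- the value of $\mathbb E\log v$;
- the output density and its first two derivatives at the points $iR\delta$, for integers $|i|\le1/\delta$.

These are expectations of $n_0+n_1$ continuous functions of $(k,v)$ on a compact space, where $n_1\le10/\delta$. By Carathéodory's theorem, they can be preserved by a law with at most $n_0+n_1+1$ atoms. Call the resulting law on $\Theta$ $\tilde\nu$. Its first marginal is still $\mathcal N(0,P)$.

Each cell carries some number $r_k\ge1$ of atoms, so
$$H(v|k)\le\sum_kp_k\log r_k\le K\delta\sum_k(r_k-1)\le K\delta(n_1+1)\le K.$$

The third derivatives of $q_{\tilde\nu}$ and $q_{\bar\nu}$ are bounded by $K$. Hence $|q_{\tilde\nu}-q_{\bar\nu}|\le K(R\delta)^3$ on $[-R,R]$. Both densities are at most $\sqrt{b/a}\,\gamma_{P+b}$ everywhere. By Lemma 1(i),
$$|I(\tilde\nu)-I(\bar\nu)|\le KR^6\delta^3+Ke^{-cR^2}\le K\delta^2.$$

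**Step 3: the encoder.** Let $\theta_1=\dots=\theta_D=(m,v)\sim\tilde\nu$, so that $\mu$ is a Gaussian vector. We have $H(k)\le H(\lfloor m\rfloor)+\log(1/\delta)$. The Gaussian channel bound gives
$$I(m;z|k,v)\le\frac D{2a}\,\mathbb E\operatorname{Var}(m|k)\le KD\delta^2\le K.$$
Therefore
$$I(\theta;z)\le H(k)+H(v|k)+I(m;z|k,v)\le\tfrac12\log D+K.$$
Since $DI(\tilde\nu)\ge D\mathcal G-K$, identity (4) gives $\mathrm{TC}(z)\ge D\mathcal G-\frac12\log D-K$.

### D.3 The exact formula

We use the standard lower bound on mutual information by linear estimation. Let $s_j=\Sigma_{jj}$, $\bar v_j=\mathbb Ev_j$ and $W=\operatorname{diag}(\bar v_j)$. Write $\mu=Q\xi$, with $Q$ of full column rank and $\xi$ standard Gaussian.

The noise $z-\mu$ is uncorrelated with $\xi$ and has covariance $W$. So the best linear estimate of $\xi$ from $z$ has error covariance $(\mathrm{Id}+Q^\top W^{-1}Q)^{-1}$. Bounding $h(\xi|z)$ by the entropy of a Gaussian with this covariance gives
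$$I(\theta;z)\ge I(\xi;z)\ge\tfrac12\log\det(\mathrm{Id}+Q^\top W^{-1}Q)\ge\tfrac12\log\Big(1+\sum_j\frac{s_j}{\bar v_j}\Big).$$
The resulting inequality is trivial if $\Sigma=0$.

By concavity, $\log v\ge\log a+(v-a)/L$ on $[a,b]$. With (4) and (5), we obtain
$$2\,\mathrm{TC}(z)\le\sum_j\Big[\log\frac{s_j+\bar v_j}a-\frac{\bar v_j-a}L\Big]-\log\Big(1+\sum_j\frac{s_j}{\bar v_j}\Big).$$
The right side is nondecreasing in each $s_j$, because $\bar v_j(1+\sum_is_i/\bar v_i)\ge\bar v_j+s_j$. So we may set $s_j=P$. Let $x\geq a$ be the average of the $\bar v_j$. Jensen's inequality gives
$$2\,\mathrm{TC}(z)\le F(x):=D\Big[\log\frac{P+x}a-\frac{x-a}L\Big]-\log\Big(1+\frac{DP}x\Big).$$
The function
$$\frac{F'(x)}D=\frac1{P+x}+\frac P{x(x+DP)}-\frac1L$$
is decreasing, and (3) says that $F'(a)\le0$. Hence $\mathrm{TC}(z)\le F(a)/2$, which is the value attained in (2). ∎

## E. Proof of Theorem 3

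**Theorem 3 (restated).** *$D\mathcal C-T_D$ equals $\frac12\log\log D+O(1)$ if $a+P\ge L$, and tends to $H(\nu^*)$ if $a+P<L$.*

For an encoder, put $\varepsilon_j=\mathcal C-I(\nu_j)\ge0$. By (4),

$$
D\mathcal C-\mathrm{TC}(z)=\sum_j(\varepsilon_j+\Delta_j)\ge J_D.\tag{12}
$$

As before, $V=a+P$.

### E.1 Lower bound on $T_D$ when $V\ge L$

For $0<\delta\le1$, Poisson summation gives
$$\vartheta_s(x):=\delta\sum_{k\in\mathbb Z}\gamma_s(k\delta-x)=\sum_{n\in\mathbb Z}e^{-2\pi^2n^2s/\delta^2}e^{2\pi inx/\delta}.$$
Let $\nu$ be the law with $v=a$ and $\mathbb P(m=k\delta)=\delta\gamma_P(k\delta)/\vartheta_P(0)$. The Fourier transform of $x^2\gamma_P(x)$ is $(P-P^2\omega^2)e^{-P\omega^2/2}\le Pe^{-P\omega^2/2}$. A second application of Poisson summation therefore gives $\mathbb Em^2\le P$.

Let $\alpha=2\pi^2aP/V$. Completing the square shows that, uniformly in $y$,
$$q_\nu(y)=\gamma_V(y)\,\frac{\vartheta_{aP/V}(Py/V)}{\vartheta_P(0)}=\gamma_V(y)\big(1+O(e^{-\alpha/\delta^2})\big).$$
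For large $D$, take $\delta^2=\alpha/\log D$. Lemma 1(i) gives $I(\nu)\ge\mathcal C-K/D$. Also
$$H(m)=\log\frac{\sqrt{2\pi P}\,\vartheta_P(0)}\delta+\frac{\mathbb Em^2}{2P}\le\tfrac12\log\log D+K.$$
Set $\theta_j=(m,a)$ for all $j$. Then $I(\theta;z)\le H(m)$, and (4) gives $T_D\ge D\mathcal C-\frac12\log\log D-K$.

### E.2 Upper bound on $T_D$ when $V\ge L$

Let $D$ be large. We may assume that the left side of (12) is at most $\log D$, since otherwise there is nothing to prove. Then some $j$ satisfies
$$\varepsilon_j+\Delta_j\le\varepsilon:=\frac{\log D}D.$$
Write $(m,v)=\theta_j$ and $q=q_{\nu_j}$. By (9) and Pinsker's inequality,

$$
\|q-\gamma_V\|_1\le\sqrt{2\varepsilon},\qquad\mathbb E\ell(v)\le\varepsilon.\tag{13}
$$

We claim that, for some $\beta\in(0,\frac12]$ depending only on $P,a,b$,

$$
\mathbb E(v-a)\le K\varepsilon^\beta.\tag{14}
$$

If $V>L$, then $\ell(v)\ge c(v-a)$ on $[a,b]$, and (14) follows from (13).

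If $V=L$, then $a<V<b$. Fix $V<b_1<b_2<b$. On $[a,b_2]$ we still have $\ell(v)\ge c(v-a)$, so it remains to bound $\mathbb P(v>b_2)$. For $y\ge0$, a normal variable with any mean and variance above $b_2$ exceeds $y$ in absolute value with probability at least $ce^{-y^2/(2b_1)}$. By (13),
$$ce^{-y^2/(2b_1)}\,\mathbb P(v>b_2)\le\mathbb P(|z_j|>y)\le2e^{-y^2/(2V)}+\sqrt{2\varepsilon}.$$
The choice $y^2=V\log(1/\varepsilon)$ gives $\mathbb P(v>b_2)\le K\varepsilon^{(1-V/b_1)/2}$. This proves (14).

Let $\chi(\omega)=\mathbb Ee^{i\omega m}$. The characteristic function of $z_j$ is $\mathbb Ee^{i\omega m-v\omega^2/2}$. It differs from $e^{-a\omega^2/2}\chi(\omega)$ by at most
$$\tfrac12\omega^2e^{-a\omega^2/2}\,\mathbb E(v-a)\le K\varepsilon^\beta,$$
and from $e^{-V\omega^2/2}$ by at most $\sqrt{2\varepsilon}$. Hence
$$|\chi(\omega)|\le e^{-P\omega^2/2}+K\varepsilon^\beta e^{a\omega^2/2}.$$
With $t^2=(\beta/a)\log(1/\varepsilon)$, this gives $\int_{-t}^t|\chi|\le K+Kt\varepsilon^{\beta/2}\le K$.

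Esseen's (1966) inequality states that, with an absolute constant $K_0$,
$$\sup_x\mathbb P(|m-x|\le1/t)\le\frac{K_0}t\int_{-t}^t|\chi(\omega)|\,d\omega .$$
So (8) applies with $A=K$, and
$$J_D\ge J_{j-1}\ge\log t-Kt^2\varepsilon-K\ge\tfrac12\log\log D-K.$$
By (12), this is the required bound.

### E.3 The case $V<L$

Take $\theta_1=\dots=\theta_D\sim\nu^*$. Then $I(\theta;z)\le H(\nu^*)$, which is finite by Proposition 1. Hence $T_D\ge D\mathcal C-H(\nu^*)$.

Conversely, for each $D$ choose an encoder with $\mathrm{TC}(z)\ge T_D-1/D$. By (12), some index $j=j(D)$ satisfies
$$\varepsilon_j+\Delta_j\le\frac{H(\nu^*)+1}D.$$
Since $I(\nu_j)\to\mathcal C$, Lemma 1(ii) and the uniqueness of $\nu^*$ imply that $\nu_j\to\nu^*$ weakly. By (7), $\theta_j-\theta_j'\to0$ in probability. Thus $(\theta_j,\theta_j')$ converges in law to $(\theta^*,\theta^*)$, where $\theta^*\sim\nu^*$. Mutual information is weakly lower semicontinuous, so (12) and (7) give
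$$\liminf_{D\to\infty}\,(D\mathcal C-T_D)\ge\liminf_{D\to\infty}I(\theta_j;\theta_j')\ge I(\theta^*;\theta^*)=H(\nu^*).\qquad∎$$
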